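# The Worst-Case Rate of Exponentiated Gradient for a Mixture Estimation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations the exponentiated gradient update (EG) needs to maximize, to within $\epsilon$, the log-likelihood of a mixture of $N$ given densities when nothing is assumed about the densities. Let $\tau=(\ln N)/\epsilon$. The EM algorithm is known to need at most $\lceil\tau\rceil$ iterations. We show that the unmodified EG update, with a schedule of learning rates that depends only on $N$, never decreases the likelihood and needs $O(\tau^2/\ln\tau)$ iterations. We then show that this bound is tight once $N$ exceeds a fixed power of $\tau$. There is a single sample on which every sequence of learning rates needs $\Omega(\tau^2/\ln\tau)$ iterations, unless it lets the likelihood fall far below its initial value. Thus, even with exact line searches, EG is almost quadratically slower than EM in the worst case. We also prove a nearly tight bound for EG with Armijo's line search.

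## 1. Introduction

Helmbold, Schapire, Singer and Warmuth [10] introduced the exponentiated gradient update for finding the maximum-likelihood proportions of a mixture of given densities. They observed that the EM update [7] is a first order approximation of EG, and in their experiments a well-tuned EG outperformed EM. Their guarantee for EG, however, requires that at every sample point the smallest density be at least $r>0$ times the largest. It gives error $\epsilon$ after $(\ln N)/(2r^2\epsilon^2)$ iterations. For $r=0$ they changed the algorithm, smoothing both the data and the output, and obtained $O(N^2\ln N/\epsilon^4)$ iterations.

EM needs no such precautions. From the uniform vector, its error after $T$ iterations is at most $(\ln N)/T$ on every sample [11], [3], [5]. The learning rate is the one freedom that EG has and EM lacks, so we ask: *can a good choice of learning rates make the unmodified EG update as fast as EM on every sample?*

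The answer is no for all rules that increase the likelihood, and we determine the best that such rules can do. With $\tau=(\ln N)/\epsilon$ and $N$ at least a fixed power of $\tau$, the worst-case number of iterations is

$$\Theta\!\left(\frac{\tau^2}{\ln\tau}\right).$$

This corresponds to an error of order $\ln N/\sqrt{T\ln T}$ after $T$ iterations. The upper bound is attained by a schedule that never looks at the data. The lower bound holds even if all the rates are chosen jointly, with full knowledge of the data.

Earlier upper bounds depend either on $r$ or polynomially on $N$. Tsai, Cheng and Li [17] improved the on-line analysis of the smoothed algorithm and showed that the loss is $(1/r)$-smooth relative to the entropy. Combined with [4], [15], this gives $O(\ln N/(r\epsilon))$ iterations for EG, and $O(N\ln N/\epsilon^2)$ for the smoothed algorithm. For $r=0$, Li and Cevher [13] proved that EG with Armijo's line search converges, but gave no rate. Related results appear in [9] and [14], and the latter reports that the method beats EM on stock market data. We know of no earlier rate for the unmodified update that is uniform over all samples.

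Earlier lower bounds address different questions. Orseau, Lattimore and Legg [16] showed that on-line EG can fail when an adversary changes the observation from trial to trial, whereas our sample is fixed. The oracle bounds of [8], [1] concern general relatively smooth functions and are of order $1/T$. No oracle bound can separate EG from EM, since both use only gradients.

Both of our bounds come from one effect. The gradient of the log-likelihood is unbounded on the simplex, but along a run of EG it can grow only gradually, and a large component soon raises the corresponding weight. This keeps the gradient at roughly the sum of the learning rates used so far. Conversely, a sample can be arranged so that gradients of this size keep appearing, which forces the steps to be short.

## 2. Definitions and Problem Statement

We are given a non-negative $P\times N$ matrix with $N\ge2$ and nonzero rows $\mathbf x_1,\dots,\mathbf x_P$. The entry $x_{p,i}$ is the value of density $i$ at observation $p$. We seek a probability vector $\mathbf w$ that maximizes

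$$\mathcal L(\mathbf w)=\frac1P\sum_{p=1}^P\ln(\mathbf x_p\cdot\mathbf w).$$

Let $\mathbf u$ be a maximizer, and let $d_{RE}(\mathbf u\|\mathbf w)=\sum_iu_i\ln(u_i/w_i)$ denote the relative entropy.

A *run* of EG starts at the uniform vector $\mathbf w_1$ and uses learning rates $\eta_t\ge0$:

$$w_{t+1,i}=\frac{w_{t,i}\,e^{\eta_tg_{t,i}}}{Z_t},\qquad g_{t,i}=\frac1P\sum_{p=1}^P\frac{x_{p,i}}{\mathbf x_p\cdot\mathbf w_t}.$$

Here $\mathbf g_t=\nabla\mathcal L(\mathbf w_t)$ and $Z_t$ is the normalization. The *error* is $\Delta_t=\mathcal L(\mathbf u)-\mathcal L(\mathbf w_t)$. Throughout, $0<\epsilon\le1/4$ and $\tau=(\ln N)/\epsilon$.

Let $G_t=\max_ig_{t,i}$. Since $\mathbf w_t\cdot\mathbf g_t=1$, we have $G_t\ge1$ and $G_1\le N$. Jensen's inequality gives the familiar bound (see [6])

$$\Delta_t\le\ln(\mathbf u\cdot\mathbf g_t)\le\min\{\ln G_t,\ \mathbf u\cdot\mathbf g_t-1\}.\tag{1}$$

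In particular, $\Delta_1\le\ln N$.

## 3. Properties of the Update

This section collects facts that hold for every run. Define

$$D_t=\ln Z_t-\eta_t,\qquad V_t=\sum_iw_{t,i}(g_{t,i}-1)^2,$$

$$S_t=\sum_{k<t}\eta_k,\qquad\Lambda_t=\sum_{k<t}\ln Z_k=S_t+\sum_{k<t}D_k.$$

The update can then be written as

$$\ln(w_{t+1,i}/w_{t,i})=\eta_t(g_{t,i}-1)-D_t.\tag{2}$$

Averaging (2) with respect to $\mathbf w_t$ shows that $D_t=d_{RE}(\mathbf w_t\|\mathbf w_{t+1})\ge0$.

Our first lemma combines three standard tools: the inequality behind EM [7], [6], the estimate used to prove Bennett's inequality, and the relative entropy potential of [12], [10].

**Lemma 1** *Every run has the following properties.*

(a) $\Delta_t-\Delta_{t+1}\ge\eta_tV_t-D_t$.

(b) *If $\Gamma\ge G_t$, then $D_t\le V_t\,(e^{\eta_t\Gamma}-1-\eta_t\Gamma)/\Gamma^2$.*

(c) *If $C>0$ and $D_k\le C(\Delta_k-\Delta_{k+1})$ for all $k<t$, then $\Lambda_t\le S_t+C\ln N$ and $S_t\Delta_t\le(1+C)\ln N$.*

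**Proof:** By Jensen's inequality,

$$\ln\frac{\mathbf x_p\cdot\mathbf w_{t+1}}{\mathbf x_p\cdot\mathbf w_t}\ge\sum_i\frac{x_{p,i}w_{t,i}}{\mathbf x_p\cdot\mathbf w_t}\ln\frac{w_{t+1,i}}{w_{t,i}}.$$

Averaging over $p$ and using (2) gives (a), because $\sum_iw_{t,i}g_{t,i}(g_{t,i}-1)=V_t$.

For (b), note that $D_t\le e^{D_t}-1=\sum_iw_{t,i}(e^{y_i}-1-y_i)$, where $y_i=\eta_t(g_{t,i}-1)\le\eta_t\Gamma$. The claim follows because $(e^y-1-y)/y^2$ is increasing on $\mathbb R$.

In (c), the errors are non-increasing and $\sum_{k<t}D_k\le C\Delta_1\le C\ln N$. By (1) and (2),

$$d_{RE}(\mathbf u\|\mathbf w_{k+1})-d_{RE}(\mathbf u\|\mathbf w_k)=D_k-\eta_k(\mathbf u\cdot\mathbf g_k-1)\le D_k-\eta_k\Delta_t.$$

Summing over $k<t$ and using $d_{RE}(\mathbf u\|\mathbf w_1)\le\ln N$ completes the proof. ■

The next lemma takes the place of the assumption $r>0$. It says that a component of the gradient which is large now was also large in the recent past, and that no component can be large for long.

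**Lemma 2** *For every run, every $i$, and all indices $a<b$,*

$$g_{b,i}\le e^{\Lambda_b-\Lambda_a}g_{a,i},\tag{3}$$

$$\sum_{k<b}\eta_kg_{k,i}\le\ln N+\Lambda_b,\tag{4}$$

$$(S_b-S_a)\,G_b\le e^{\Lambda_b-\Lambda_a}(\ln N+\Lambda_b).\tag{5}$$

**Proof:** The gradient is non-negative, so $w_{k+1,j}\ge w_{k,j}/Z_k$ for all $j$. Hence $\mathbf x_p\cdot\mathbf w_{k+1}\ge\mathbf x_p\cdot\mathbf w_k/Z_k$ and $g_{k+1,i}\le Z_kg_{k,i}$, which proves (3). The left side of (4) equals $\ln(Nw_{b,i})+\Lambda_b$, and $w_{b,i}\le1$. Finally, (3) gives $g_{k,i}\ge e^{-(\Lambda_b-\Lambda_a)}g_{b,i}$ for $a\le k<b$. Substituting this into (4) gives (5). ■

Multiplicative stability of the gradient, as in (3), is also used in algorithms for positive linear programs [2]. There, large gradients are truncated. Inequality (5) lets us leave the update unchanged.

## 4. Convergence Proofs

By Lemma 1(c), we need the learning rates to sum to about $\tau$. By (5), the gradient should remain $O(\tau)$ over this period, apart from an initial stage in which it may be as large as $N$. By Lemma 1(b), a gradient bound of $\Gamma$ permits a learning rate of $(\ln\Gamma)/\Gamma$. We now make this argument precise, first for a fixed schedule and then for a line search.

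### 4.1. Convergence with a fixed schedule

The schedule consists of phases $j=1,2,\dots$. Let

$$B_j=2\ln N+j,\qquad\Gamma_j=\max\{2^{4-j}N,\ 256B_j\}.$$

Phase $j$ makes $n_j=\lceil128B_j/\ln\Gamma_j\rceil$ iterations with learning rate $(\ln\Gamma_j)/\Gamma_j$. For large $N$, the rate at first roughly doubles from phase to phase. Eventually it decays like $\sqrt{(\ln t)/t}$.

**THEOREM 1** *On every matrix, EG with this schedule never decreases the likelihood, and its error is at most $\epsilon$ after $O(\tau^2/\ln\tau)$ iterations.*

*Furthermore, if $\Gamma=\max\{8N,1536\tau\}$, then EG with the constant rate $\eta=(\ln\Gamma)/\Gamma$ reaches error $\epsilon$ within $O(\tau\Gamma/\ln\Gamma)$ iterations. The implied constants are absolute.*

**Proof:** Let $\ell_j$ be the sum of the learning rates in phase $j$. The induction below uses only the form $(\ln\Gamma_j)/\Gamma_j$ of the rates and the inequalities

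$$\Gamma_1\ge8N,\qquad\Gamma_{j+1}\ge\Gamma_j/2,\qquad\Gamma_j\ge256B_j,\qquad128B_j/\Gamma_j\le\ell_j\le1.\tag{6}$$

We claim that if phase $j$ starts at index $a$, then $G_a\le\Gamma_j/8$ and $D_k\le\Delta_k-\Delta_{k+1}$ for all $k<a$. This is true for $j=1$. Assume it for $j$, and let the next phase start at index $b$.

If $a\le k<b$ and $G_k\le\Gamma_j$, then Lemma 1(b) gives $D_k\le V_k/\Gamma_j=\eta_kV_k/\ln\Gamma_j$. By Lemma 1(a),

$$\Delta_k-\Delta_{k+1}\ge(\ln\Gamma_j-1)D_k\ge D_k.\tag{7}$$

Suppose that (7) holds for $a\le k<t$, where $t\le b$. Then, by (1),

$$\sum_{k=a}^{t-1}D_k\le\frac{\Delta_a}{\ln\Gamma_j-1}\le\frac{\ln(\Gamma_j/8)}{\ln\Gamma_j-1}\le1.$$

So $\Lambda_t-\Lambda_a\le2$, and (3) gives $G_t\le e^2\Gamma_j/8<\Gamma_j$. By induction on $t$, (7) holds throughout the phase and $\Lambda_b-\Lambda_a\le2$.

Since $S_b\le j$, Lemma 1(c) gives $\ln N+\Lambda_b\le B_j$. Therefore, by (5) and (6),

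$$G_b\le e^2B_j/\ell_j\le\Gamma_j/16\le\Gamma_{j+1}/8.$$

This proves the claim. It follows that the likelihood never decreases and that $S_t\Delta_t\le2\ln N$.

Every phase with $j\ge\log_2N$ has $\Gamma_j=256B_j$, and so $\ell_j\ge1/2$. Since $\log_2N\le\tau$, after $J=\lceil5\tau\rceil$ phases we have $S_t\ge2\tau$ and hence $\Delta_t\le\epsilon$. For $j\le J$ we have $B_j\le6\tau$, so

$$n_j\le1+\frac{128B_j}{\ln(256B_j)}=O(\tau/\ln\tau).$$

This proves the first statement.

For the second, split the run into $J$ phases of $\lfloor1/\eta\rfloor$ iterations and put $\Gamma_j=\Gamma$. Then $1/2\le\ell_j\le1$ and (6) holds for $j\le J$, so the same argument applies. The number of iterations is at most $J/\eta$. ■

When $N\le\tau$, the original constant-rate algorithm of [10] therefore already attains the bound $O(\tau^2/\ln\tau)$, with no smoothing and no assumption on the entries.

### 4.2. Convergence with Armijo's line search

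Fix $\bar\eta>0$ and $\gamma,\sigma\in(0,1)$. Armijo's rule, as studied in [13], takes $\eta_t$ to be the first of $\bar\eta,\gamma\bar\eta,\gamma^2\bar\eta,\dots$ for which

$$\mathcal L(\mathbf w_{t+1})-\mathcal L(\mathbf w_t)\ge\sigma\,\mathbf g_t\cdot(\mathbf w_{t+1}-\mathbf w_t).\tag{8}$$

**THEOREM 2** *On every matrix, EG with Armijo's rule has error at most $\epsilon$ after $O(\tau\min\{\tau,N\})$ iterations. The implied constant depends only on $\bar\eta$, $\gamma$ and $\sigma$.*

**Proof:** Let $\zeta=(1-\sigma)/2$, and consider a trial rate $\eta$ with $\eta G_t\le\zeta$. Lemma 1(b) gives $D_t\le\eta^2V_t\le\zeta\eta V_t$, so the left side of (8) is at least $(1-\zeta)\eta V_t$. Also,

$$\mathbf g_t\cdot(\mathbf w_{t+1}-\mathbf w_t)=e^{-D_t}\sum_iw_{t,i}(g_{t,i}-1)\bigl(e^{\eta(g_{t,i}-1)}-1\bigr)\le e^\zeta\eta V_t.$$

Since $(1-\zeta)e^{-\zeta}\ge1-2\zeta=\sigma$, such a rate is accepted. Hence

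$$\eta_tG_t\ge\kappa:=\min\{\bar\eta,\gamma\zeta\}.\tag{9}$$

By (2),

$$\eta_t\,\mathbf g_t\cdot(\mathbf w_{t+1}-\mathbf w_t)=d_{RE}(\mathbf w_{t+1}\|\mathbf w_t)+D_t\ge D_t.$$

Thus Lemma 1(c) applies with $C=\bar\eta/\sigma$.

Suppose that $\Delta_{T+1}>\epsilon$. Then $S_{T+1}\le(1+C)\tau$, and so $B:=\ln N+\Lambda_{T+1}=O(\tau)$. Summing (4) over $i$ and using (9) gives $\kappa T\le NB$, so $T=O(N\tau)$.

To show that $T=O(\tau^2)$, split the run into blocks of $\lceil e^3B/\kappa\rceil$ iterations. We claim that the potential $\Psi_t=2\Lambda_t-\ln G_t$ increases by at least one over each complete block, say from index $a$ to index $b$.

If $\Lambda_b-\Lambda_a\ge1$, this follows from (3). Otherwise, (3) and (9) give $\eta_k\ge\kappa/(eG_a)$ throughout the block, so $S_b-S_a\ge e^2B/G_a$. Then (5) gives $G_b\le G_a/e$, and the claim again follows.

Since $\Psi_t-\Psi_1\le2B$ for $t\le T+1$, there are at most $2B$ complete blocks. ■

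## 5. A Matching Lower Bound

We now show that no line search can improve on Theorem 1. For $\theta\ge0$, call a run $\mathbf w_1,\dots,\mathbf w_{T+1}$ *$\theta$-stable* if

$$\mathcal L(\mathbf w_t)\ge\mathcal L(\mathbf w_1)-\theta\ln\tau\qquad\text{for all }t\le T+1.$$

Every run that never decreases the likelihood is $0$-stable. So is every oscillating run that never does worse than the uniform vector.

**THEOREM 3** *For every $\theta\ge0$ there are $c_\theta>0$ and $\tau_\theta$ such that the following holds. If $\tau\ge\tau_\theta$ and $N\ge\tau^{96}$, then there is a matrix with at most $N$ columns, depending only on $N$ and $\epsilon$, on which every $\theta$-stable run with $\Delta_{T+1}\le\epsilon$ has*

$$T\ge c_\theta\,\frac{\tau^2}{\ln\tau}.$$

The condition on $N$ holds whenever $N$ is large and $N\ge\epsilon^{-97}$.

We first describe the idea. Nearly all the initial weight is on an *anchor* column. A slightly better *target* column needs time of order $\tau$ to overtake it, where time is essentially the sum of the learning rates. The remaining columns occur only in rare rows and serve to punish long steps.

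A *clock* is a column whose weight decays. A *sleeper* shares a row with a clock, so its gradient grows as the clock decays. Typically its weight first falls and later comes back, and the faster the clock, the steeper the return. A long step taken during a steep return moves almost all the weight onto the sleeper and ruins the likelihood.

Our clocks may decay only by a polynomial factor, so a fast one runs for only $O(\ln\tau)$ time. We therefore use two levels. Slow clocks wake sleepers called *triggers*. The triggers start fast clocks, which wake sleepers called *spikes*. We include enough of each that some spike is always returning, whatever rates are used.

### 5.1. The matrix

Let

$$M=\lfloor\tau/8\rfloor,\qquad K=\ln M,\qquad\rho=M^{-12},\qquad n=M^{96}\lfloor N/(2M^{96})\rfloor.$$

All estimates below assume that $M$ is sufficiently large in terms of $\theta$. Note that $N/4\le n\le N/2$ and $\epsilon\ge1/M$.

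Let $A$ consist of those numbers $M(1+1/M)^{-j}$, $j=0,1,\dots$, which are at least $M^{-6}$. Then $|A|\le M^2$.

We list the distinct columns and rows. Column $i$ has a weight $\omega_i$ and is repeated $n\omega_i$ times. Row $p$ has a weight $\mu_p$ and is repeated $\mu_p\rho^{-7}$ times. The anchor is column $0$, with $\omega_0=1$. Every other column comes with one row, written below as a linear form $\mathbf x_p\cdot\mathbf v$.

| Column | One for each | $\omega$ | Its row | $\mu$ |
|---|---|---|---|---|
| target $*$ | (unique) | $1/n$ | $v_0+(1+4\epsilon)v_*$ | $1$ |
| slow clock $c$ | $\lambda\in\{1,\frac12,\dots,\frac1M\}$ | $\rho^2$ | $v_0+(1-\lambda)v_c/\rho$ | $\rho$ |
| trigger $i$ | slow clock $c$ and $\alpha\in A$ | $\rho^4$ | $v_c/\rho^2+\alpha v_i/\rho^3$ | $\rho^3$ |
| fast clock $c$ | trigger $i$ | $\rho^6$ | $v_0+v_i/(M^3\rho^4)+(1-\frac1M)v_c/\rho^5$ | $\rho^5$ |
| spike $i$ | fast clock $c$ and $\alpha\in A$ | $\rho^8$ | $v_c/\rho^6+\alpha v_i/\rho^7$ | $\rho^7$ |

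We call the target's row the *main* row. The columns and rows in the last four lines are *auxiliary*, and there are at most $2M^5$ of each. So the auxiliary rows have total weight at most $M^{-6}$, as do the auxiliary columns. In particular, the full matrix has at most $N$ columns, and the total row weight $m$ lies in $[1,1+M^{-6}]$.

Copies of a column always have the same gradient, so we may track their total weight. Let $v_{t,i}$ be the total weight that $\mathbf w_t$ gives to the copies of column $i$, divided by that of the anchor. Thus $v_{t,0}=1$ and $v_{1,i}=\omega_i$. Put

$$h_t=\eta_tg_{t,0},\qquad s_t=\sum_{k<t}h_k,\qquad q_{t,i}=\sum_p\frac{\mu_px_{p,i}}{\mathbf x_p\cdot\mathbf v_t},\qquad\hat g_{t,i}=\frac{q_{t,i}}{q_{t,0}}=\frac{g_{t,i}}{g_{t,0}}.$$

The update becomes

$$\ln v_{t+1,i}=\ln v_{t,i}+h_t(\hat g_{t,i}-1).\tag{10}$$

Call an index $t$ *early* if $s_t\le M$.

### 5.2. Proof of the lower bound

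**Proof of Theorem 3:** Fix a $\theta$-stable run with $\Delta_{T+1}\le\epsilon$. We first show that $T+1$ is not early.

The target occurs only in the main row, so $\hat g_{t,*}\le1+4\epsilon\le2$ for all $t$. For early $t$, (10) gives

$$v_{t,*}\le e^{4\epsilon M}/n\le4/\sqrt N\le M^{-5}.$$

The main row then contributes between $1/(1+2M^{-5})$ and $1$ to $q_{t,0}$, and the other rows contribute at most $M^{-6}$. Hence

$$|1/q_{t,0}-1|\le M^{-4}\qquad\text{for early }t.\tag{11}$$

For early $t$, average $\mathbf w_t$ with the unit vector at the target. The main row has value at most $1+M^{-5}$ at $\mathbf w_t$, so this multiplies its value by at least $1+2\epsilon-M^{-5}$. The value of every other row is multiplied by at least $1/2$. Since $\ln(1+x)\ge0.8x$ on $[0,1/2]$ and $\epsilon\ge1/M$,

$$\Delta_t\ge\frac{1.6\epsilon-M^{-5}-M^{-6}}{1+M^{-6}}>\epsilon.$$

Therefore $s_{T+1}>M$. It remains to bound the steps $h_t$. Stability is used only in the following lemma.

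**Lemma 3** *Let $\beta=4\theta+97$. If $t\le T$ is early and $i$ is an auxiliary column with $v_{t,i}\ge\rho^8/e$, then $h_t(\hat g_{t,i}-2)\le\beta K$.*

**Proof:** Under $\mathbf w_1$, the anchor has total weight at least $1/2$ and each auxiliary column has total weight at least $\rho^8/2$. So the value of an auxiliary row never exceeds $2\rho^{-8}$ times its initial value. Together, these rows contribute at most $M^{-6}\ln(2\rho^{-8})\le1$ to $m(\mathcal L(\mathbf w_{t+1})-\mathcal L(\mathbf w_1))$.

The main row has value at least $1/2$ at $\mathbf w_1$. Under $\mathbf w_{t+1}$ the anchor has total weight at most $1/v_{t+1,i}$, and $v_{t+1,*}\le e^{h_t}$. So the main row has value at most

$$3e^{h_t}/v_{t+1,i}\le3eM^{96}e^{-h_t(\hat g_{t,i}-2)}$$

at $\mathbf w_{t+1}$. Using stability, $m\le2$ and $\ln\tau\le2K$, we conclude that

$$-4\theta K\le m\bigl(\mathcal L(\mathbf w_{t+1})-\mathcal L(\mathbf w_1)\bigr)\le97K-h_t(\hat g_{t,i}-2).\qquad■$$

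We next estimate the gradients. For a clock $c$, write

$$f_k=\omega_c/v_{k,c},\qquad F_k=\sum_{j<k}h_jf_j.$$

Then $f_1=1$ and $\ln f_{k+1}-\ln f_k=h_k(1-\hat g_{k,c})$. We call $1-\hat g_{k,c}$ the *speed* of the clock. It is always at most one. For a slow clock put $z_k=0$. For the fast clock of a trigger $i$, put $\lambda=1/M$ and $z_k=v_{k,i}/(M^3\rho^4)$.

**Lemma 4** *Let $k$ be early, and let $c$ be a clock with $1\le f_k\le M^5$. Then*

$$\left|1-\hat g_{k,c}-\frac{\lambda+z_k}{1+z_k}\right|\le M^{-3}.\tag{12}$$

*In particular, the speed is at least $\lambda/2$. Furthermore, a sleeper $i$ of $c$ with parameter $\alpha$ satisfies*

$$\hat g_{k,i}\le(1+M^{-4})(\alpha f_k+\rho),\tag{13}$$

$$\hat g_{k,i}\ge(1-2M^{-2})\,\alpha f_k\qquad\text{if }v_{k,i}\le M^4\omega_i.\tag{14}$$

**Proof:** The clock's own row contributes

$$\frac{1-\lambda}{1+z_k+(1-\lambda)\rho/f_k}$$

to $q_{k,c}$, which is within $\rho$ of $(1-\lambda)/(1+z_k)$. Each of the at most $M^2$ rows of its sleepers contributes at most $\rho f_k\le M^{-7}$. With (11), this proves (12).

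The sleeper's own row contributes

$$\frac{\alpha f_k}{1+\alpha f_k\,\rho\,v_{k,i}/\omega_i}$$

to $q_{k,i}$. Since $\alpha f_k\le M^6$, the denominator is at most $1+M^{-2}$ when $v_{k,i}\le M^4\omega_i$. A spike occurs in no other row. A trigger also occurs in the row of its fast clock, which contributes at most $\rho$. With (11), this proves (13) and (14). ■

If a clock has speed at least $\xi>0$ for $a\le k<t$, then $f_{k+1}-f_k\ge\xi h_kf_k$ for these $k$, and so

$$\sum_{k=a}^{t-1}h_kf_k\le f_t/\xi.\tag{15}$$

The next lemma finds a sleeper that is returning at any prescribed index.

**Lemma 5** *Let $t$ be early. Let $c$ be a clock with $1=f_1\le\dots\le f_t\le M^5$ and $F_t\le Rf_t$, where $R>0$. Then $c$ has a sleeper $i$, with parameter $\alpha$, such that*

$$\alpha f_t\ge\tfrac12\min\left\{M,\frac{s_t+K}R\right\},\qquad v_{t,i}\ge\omega_i/e,\qquad v_{k,i}\le M^2\omega_i\ \text{ for all }k\le t.$$

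**Proof:** Let $\alpha^*=\min\{M,(s_t+K)/F_t\}$, read as $M$ if $F_t=0$. Since $F_t\le M^5s_t$, we have $\alpha^*\ge M^{-5}$. Let $\alpha$ be the largest element of $A$ not exceeding $\alpha^*$. Then $\alpha\ge\alpha^*/(1+1/M)$, which gives the first claim.

We also have

$$s_t\le\alpha F_t\le s_t+K.$$

The right inequality holds by the choice of $\alpha$. If $\alpha^*=M$, the left one holds because $\alpha=M$ and $F_t\ge s_t$. Otherwise it holds because $(s_t+K)/(1+1/M)\ge s_t$.

Since $f_k$ is non-decreasing, so is its running average $F_k/s_k$, wherever this is defined. Hence $\alpha F_k\le s_k+K$ for all $k\le t$. By (10) and (13),

$$\ln(v_{k,i}/\omega_i)\le(1+M^{-4})(\alpha F_k+\rho s_k)-s_k\le K+1,$$

which gives the third claim. So (14) applies at every index up to $t$, and

$$\ln(v_{t,i}/\omega_i)\ge(1-2M^{-2})\alpha F_t-s_t\ge-2/M.$$

This gives the second claim. ■

We now apply Lemma 5 at each of the two levels.

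*The triggers bound all early steps by a constant.* Let $t\le T$ be early. Take the slow clock with $1/\lambda=\max\{1,\lceil s_t/K\rceil\}$, so that

$$\lambda s_t\le K,\qquad1/\lambda\le(s_t+K)/K.$$

Induction using (12) shows that, over the early indices $k$ with $\lambda s_k\le4.5K$, the sequence $f_k$ is non-decreasing and

$$\ln f_k\le\lambda s_k+M^{-2}\le5K.\tag{16}$$

By (15), Lemma 5 applies with $R=2/\lambda$. It provides a trigger $i$ with

$$\alpha f_t\ge K/4,\qquad v_{t,i}\ge\rho^4/e,\qquad v_{k,i}\le M^2\rho^4\ \text{ for }k\le t.\tag{17}$$

By (14), $\hat g_{t,i}-2\ge K/5$. Lemma 3 now gives

$$h_t\le H:=5\beta\qquad\text{for every early }t\le T.\tag{18}$$

*The spikes bound the later steps by $O(K/M)$.* Let $t\le T$ satisfy $M/2\le s_t\le M$. Let $a$ be the last index with $s_a\le s_t-3K$, and let $b$ be the first index with $s_b\ge s_a+16$. By (18),

$$s_t-s_a\le3K+H\le3.5K,\qquad s_t-s_b\ge3K-16-H\ge2K.\tag{19}$$

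Take the slow clock and the trigger $i$ that (17) provides for the index $a$. This clock has $\lambda s_t\le4.5K$, so (16) holds up to $t$, and $\alpha f_k\ge K/4$ for $a\le k\le t$.

Consider an index $k$ with $a\le k<t$. If $v_{k,i}\le M^4\rho^4$, then (10) and (14) give $v_{k+1,i}\ge v_{k,i}e^{h_kK/5}$. Otherwise, (10) and (18) give $v_{k+1,i}\ge e^{-H}M^4\rho^4\ge M^3\rho^4$. By induction,

$$v_{k,i}/\rho^4\ge\min\bigl\{M^3,\ e^{-1+(s_k-s_a)K/5}\bigr\}\qquad\text{for }a\le k\le t.$$

Together with (17), this shows that the fast clock of $i$ has

$$z_k\le1/M\ \text{ for }k\le a,\qquad z_k\ge1\ \text{ for }b\le k\le t.$$

From here on, $f$ and $F$ refer to this fast clock. As long as $1\le f_k\le M^5$, Lemma 4 shows that its speed is positive, at most $3/M$ for $k<a$, and at least $1/2$ for $b\le k\le t$. The speed never exceeds one. So, by induction and (19), $f_k$ is non-decreasing up to $t$, with

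$$\ln f_k\le3+3.5K\le5K.$$

The second part of (19) gives $f_t\ge e^Kf_b=Mf_b$. By (15),

$$F_t\le s_bf_b+2f_t\le3f_t.$$

Lemma 5 with $R=3$ now provides a spike $i'$, with parameter $\alpha'$, such that $\rho^8/e\le v_{t,i'}\le M^2\rho^8$ and $\alpha'f_t\ge M/12$. By (14), $\hat g_{t,i'}-2\ge M/13$. Lemma 3 gives

$$h_t\le13\beta K/M.\tag{20}$$

*Counting the steps.* By (18), the first index with $s_t\ge M/2$ has $s_t\le M/2+H$. From then on, (20) holds until $s_t$ exceeds $M$. Since $s_{T+1}>M$,

$$T\ge\frac{(M/2-H)\,M}{13\beta K}\ge c_\theta\frac{\tau^2}{\ln\tau}.\qquad■$$

On this same matrix, EM reaches error $\epsilon$ within $\lceil\tau\rceil$ iterations. The schedule of Theorem 1 is $0$-stable, so in the range of Theorem 3 it is optimal, up to a constant factor, among all stable ways of choosing the learning rates. Armijo's rule is optimal up to a factor of $O(\ln\tau)$.

## 6. Discussion and future research

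The lower bound on the entries and the smoothing used in [10] are both unnecessary when EG is run on a fixed sample from the uniform vector. On the other hand, the resemblance between EG and EM does not extend to their worst-case rates. When a component of the gradient is large, EM multiplies the weight by that component, while EG multiplies it by an exponential of it. A single learning rate must then be small enough for the largest component, and this slows down all the others. Our matrix is a worst case, and it does not conflict with the experiments of [10] and [14].

Several questions remain open. Theorem 3 does not cover runs that let the likelihood collapse and then recover, and we do not know whether such runs can be faster. We have not tried to reduce the exponent $96$. Some growth of $N$ with $\tau$ is necessary, since Theorem 2 beats the lower bound when $N=o(\tau/\ln\tau)$, but the exact trade-off is unknown. Finally, it would be useful to have an analogue of Lemma 2 for the matrix version of EG used in quantum state estimation [13]. Our proof of (3) does not carry over, because the matrix exponential is not operator monotone.
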